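# Fast ε-Optimal Automata: Order r²/ε States Are Necessary and Sufficient as ε → 0

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many states a fixed-structure stochastic automaton needs in order to learn quickly. The automaton has $r$ actions, binary responses and no clock. In every stationary environment, its expected average cost over the first $n$ steps must be within $\epsilon$ of the optimum for all $n\ge T$. For fixed $r$ and $\epsilon\to0$, the optimal order $T=O(\epsilon^{-2})$ is attained with $Cr^2/\epsilon$ states, while every automaton with fewer than $\kappa r^2/\epsilon$ states needs $T\ge\epsilon^{-3+o(1)}$. Here $C$ and $\kappa$ are absolute constants. If $T$ is unrestricted, $O(r\log r/\epsilon)$ states suffice. For automata that treat all actions symmetrically, such as STAR, the loss of speed is exponential. For this class we find the least number of states up to a factor $O(\log^2 r)$, for every $r$, all small $\epsilon$, and all $T$ above a fixed polynomial in $r/\epsilon$.**

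***Index Terms*—Convergence time, ε-optimality, finite memory, learning automata, multi-armed bandits, spanning forests.**

## I. Introduction

A learning automaton repeatedly chooses one of $r$ actions, receives a reward or a penalty, and changes state. Tsetlin's automata [1] had finitely many states and fixed transition rules. Most later work concerns variable-structure schemes, which store real numbers [2].

Economides and Kehagias [3] argued for a return to fixed structures. Their STAR automaton keeps one stack of depth $D$ for each action. They proved that it can be made $\epsilon$-optimal in every stationary environment, and their simulations suggest that shallow stacks respond quickly. Their aim was an automaton that is accurate, fast and small at once. This raises the question of how far any design can combine the three.

Accuracy alone has been studied since Cover and Hellman [4], [5], who solved the two-action problem with known response laws in unknown order. Leighton and Rivest [6] showed that estimating a probability within $\epsilon$ takes order $\epsilon^{-2}$ states. These results concern the infinite-time limit; see [7] for a survey.

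The closest earlier work is that of Liu and Halpern [8]. They proposed an elimination tournament, with a counter for each pair of actions, and an aspiration-level protocol, with a counter for each action and threshold. They compared the two mainly by simulation. Our constructions are variants of theirs, and our main contribution is the lower bounds.

When memory is counted in machine words, a constant number of words gives nearly optimal regret [9]. Stronger memory requirements are known under an additional batching constraint [10], and time–memory tradeoffs are known for other problems, such as parity learning [11]. These results do not determine the number of states that a fast automaton needs.

Call an automaton $(\epsilon,T)$-optimal if, in every stationary environment, its expected average cost is within $\epsilon$ of the optimum from time $T$ onward. Even unlimited memory requires $T$ of order $r/\epsilon^2$ [12]. We prove the following for all sufficiently small $\epsilon$.

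1) With $O(r^2\log r/\epsilon)$ states one can achieve $T=O(r\log r/\epsilon^2)$. If $\epsilon\le1/r$, then $O(r^2/\epsilon)$ states achieve $T=O(r^32^r/\epsilon^2)$.

2) Every $(\epsilon,T)$-optimal automaton with fewer than $\kappa r^2/\epsilon$ states has
$$T\ge\frac{\kappa}{r^4\epsilon^3\ln^6(r/\epsilon)}.$$
No assumption is made about its transition diagram. The bound improves on $r/\epsilon^2$ once $\epsilon$ is below a small multiple of $r^{-6}$.

3) For symmetric automata and $T\ge(r/\epsilon)^C$, the least number of states is, up to a factor $O(\log^2r)$,
$$\frac r\epsilon\,\max\Big\{1,\ \min\Big\{r,\ \frac1{\epsilon\ln T}\Big\}\Big\}.$$

Thus accuracy can be had with a bounded number of stacks per action. At high accuracy, optimal speed costs as many states as one stack per *pair* of actions.

Section II gives the definitions. Section III constructs the fast automata, and Section IV proves the general lower bound. Section V treats symmetric automata, and Section VI concludes. Three lemmas on Markov chains are proved in the Appendix.

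## II. Fundamentals

An *environment* assigns to each action $i\in\{1,\dots,r\}$, $r\ge2$, a penalty probability $c_i\in[0,1]$ and a reward probability $d_i=1-c_i$. Given the actions, responses are drawn independently. The *gap* of action $i$ is $\Delta_i=c_i-\min_jc_j$.

An *automaton* consists of

1) a set $\Phi$ of $s$ states, with an initial distribution;
2) probabilities $G(u,i)$ of playing action $i$ in state $u$;
3) probabilities $F(u,i,\beta;v)$ of moving from $u$ to $v$ after action $i$ receives response $\beta$.

These probabilities are arbitrary, but do not depend on time. The automaton is *symmetric* if the permutations of the actions act on $\Phi$ so that the initial distribution is invariant, $G(gu,gi)=G(u,i)$, and $F(gu,gi,\beta;gv)=F(u,i,\beta;v)$. STAR, started in its neutral state, is symmetric.

The *regret* $R(n)$ is the expected sum of the gaps of the first $n$ actions. For a positive integer $T$, the automaton is *$(\epsilon,T)$-optimal* if $R(n)\le\epsilon n$ for every $n\ge T$ and every environment. Let $S(r,\epsilon,T)$ be the least number of states of such an automaton, and let $S_{\rm sym}(r,\epsilon,T)$ be the least number for a symmetric one.

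Throughout, $C$ and $\kappa$ are large and small positive absolute constants, which may change from line to line. We assume that $\epsilon$ is below a small absolute constant, and put
$$\ell=1+\ln r,\qquad \delta=4000\,\epsilon\le1,\qquad x(\theta)=\frac{e^\theta}{1+e^\theta}.$$
On $[0,2]$ we have $1/2\le x(\theta)\le0.89$ and $x'(\theta)\ge1/10$.

Some action is played first with probability at most $1/2$. If it is always rewarded and the others never are, then $R(T)\ge1/2$. Hence $(\epsilon,T)$-optimality implies $\epsilon T\ge1/2$.

Both lower bounds use the *stopped automaton*. After each step it stops with probability $1/T$, and its *output* is the last action played. Since $R$ is nondecreasing, $(\epsilon,T)$-optimality gives $R(n)\le\epsilon(n+T)$ for all $n$. The probability of output $i$ is $1/T$ times the expected number of plays of $i$. Therefore
$$E[\text{sum of gaps before stopping}]\le2\epsilon T,\qquad E[\Delta_{\rm output}]\le2\epsilon. \tag{1}$$

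We also need some consequences of the spanning forest formula, whose use for finite-memory lower bounds goes back to [6].

*Lemma 1:* Let $U$ be a set of $n$ states that a finite Markov chain leaves with probability one. Let $K(w,e)$ be the probability that, starting from $w\in U$, the first state outside $U$ is $e$.

i) If each transition probability from $U$ changes by a factor in $[e^{-a},e^a]$, then each $K(w,e)$ changes by a factor in $[e^{-2na},e^{2na}]$.

ii) Suppose the rows in $U$ are $x(\theta)P_1+(1-x(\theta))P_0$, with $P_0,P_1$ stochastic. There is a smooth convex function $q(\theta)$, depending only on these rows, with the following properties. For every $K(w,e)$ that is not identically zero, $\ln K+q$ is convex and $|(\ln K)'|\le n$. For $t>0$,
$$B_t(\theta):=q(\theta+t)+q(\theta-t)-2q(\theta)\quad\text{satisfies}\quad\int_{\mathbb R}B_t(\theta)\,d\theta\le nt^2. \tag{2}$$

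The two numbers $q(\theta\pm t)-q(\theta)\mp tq'(\theta)$ are nonnegative and sum to $B_t(\theta)$. Hence
$$q(\theta\pm t)-q(\theta)\mp tq'(\theta)\le B_t(\theta). \tag{3}$$

## III. The Pair Automaton

A *stack with drift $\mu$* is a walk on $\{0,\dots,D\}$, $D\ge2$. It moves up with probability $(1+\mu)/2$, otherwise moves down, and stops at either end. Let $\psi(\mu)$ be its probability of reaching $D$ from $1$.

*Lemma 2:* The function $\psi$ is nondecreasing, $\psi(0)=1/D$, and $\psi(\mu)\ge\mu$. Moreover,
$$\psi(\mu-y)\le e^{-y(D-1)}\psi(\mu)\qquad(-1\le\mu-y\le\mu\le0), \tag{4}$$
and $\psi(-y)\ge e^{-3Dy}/D$ for $0\le y\le1/2$. The mean duration from position $1$ is at most $2D$, and at most $1/|\mu|$ if $\mu<0$. From any position it is at most $D^2$.

The *pair automaton* has a depth $D$ and a handicap $\eta=\ell/(D-1)\le1$. Its states are the *homes* $1,\dots,r$ and the triples $(i,j,z)$ with $i\ne j$ and $0<z<D$. It starts at a uniformly random home and obeys the following rules.

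1) At home $i$, play $i$. With probability $1/D$, move to $(i,j,1)$ for a uniformly random $j\ne i$. Otherwise stay.
2) In $(i,j,z)$, play $i$ or $j$ with equal probabilities. If $j$ is rewarded or $i$ is penalized, increase $z$ with probability $1-\eta$. In all other cases decrease $z$.
3) Position $0$ means home $i$, and position $D$ means home $j$.

The automaton is symmetric and has at most $r^2D$ states.

*Theorem 1:*

i) $S_{\rm sym}(r,\epsilon,T)\le C\ell r^2/\epsilon$ for $T\ge Cr\ell/\epsilon^2$.

ii) If $\epsilon\le1/r$, then $S(r,\epsilon,T)\le Cr^2/\epsilon$ for $T\ge Cr^32^r/\epsilon^2$.

*Proof:* i) A *cycle* is a stay at a home $i$ followed by one comparison. If the challenger is $j$ and $y=d_j-d_i$, the stack has drift $\mu=y-\eta(1+y)$. Each step of the comparison has expected gap $\Delta_i-y/2$. Since $\mu\le y$, Lemma 2 bounds the regret of the cycle by $3D\Delta_i+1/2$.

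Put $V(i)=0$ if $\Delta_i\le4\eta$, and $V(i)=6rD$ otherwise. There are two cases.

a) If $\Delta_i\le4\eta$, then $V$ can increase only if a challenger with $y<0$ wins. In that case $\mu\le-\eta$, and (4) bounds the probability of a win by $1/(rD)$.

b) If $\Delta_i>4\eta$, a best action challenges with probability at least $1/r$, and then wins with probability at least $\Delta_i/2$. So $V$ decreases in expectation by at least $3D\Delta_i$.

In both cases, the regret of the cycle plus the expected change of $V$ is at most $12\eta D+7\le19\eta D$. The expected number of cycles begun by time $n$ is at most $1+n/D$. Summing over these cycles gives, from any home,
$$R(n)\le19\eta n+16rD. \tag{5}$$
Take $D=1+\lceil38\ell/\epsilon\rceil$. Then $R(n)\le\epsilon n$ for $n\ge32rD/\epsilon$.

ii) Take $D=\lceil4/\epsilon\rceil$, so that $\eta\le1$. The automaton makes independent *attempts*, each with two phases.

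In the first phase it runs the pair automaton from a random home. At the start of each cycle, with probability $1/D$, it ends the phase and nominates the current home $j$.

In the second phase it compares $j$ with every other action, in numerical order. These comparisons have no handicap and start in the middle of a stack of depth $2D$. If $j$ loses, a new attempt begins. If $j$ wins them all, it is played forever. There are at most $3r^2D$ states in total.

Let $p_j$ be the probability of nominating $j$, and put $\chi(y)=\psi(y-\eta(1+y))/(r-1)$, a nondecreasing function. The balance equations of the first phase are
$$p_j\Big[1+(D-1)\sum_k\chi(d_k-d_j)\Big]=\frac1r+(D-1)\sum_kp_k\,\chi(d_j-d_k).$$
They show that $d_j\ge d_k$ implies $p_j\ge p_k$. So $p_*=\max_jp_j\ge1/r$ for a best action $*$.

The nominee $j$ is accepted with probability $a_j=2\prod_{k=1}^r\varphi(d_j-d_k)$, where
$$\varphi(y)=\frac{(1+y)^D}{(1+y)^D+(1-y)^D}.$$
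Increasing $y$ by $\Delta$ multiplies the odds $\varphi/(1-\varphi)$ by at least $e^{2D\Delta}$. Suppose $j$ is the $m$th best action and $\Delta_j\ge1/D$. Every factor of $a_j/a_*$ is at most $1$. The factor $k=*$ is at most $2e^{-2D\Delta_j}$. The factors of ranks $2,\dots,m$ are at most $(1+e^{-2})/2<0.6$. Hence the accepted action has expected gap at most
$$\frac1D+\sum_{m\ge2}0.6^{m-1}\max_{\Delta\ge0}2\Delta e^{-2D\Delta}\le\frac2D.$$

It remains to bound the regret before acceptance. The first phase has $D-1$ cycles on average, so its regret is at most $19\ell D+6rD\le25rD$. Its expected time at home $j$ is $D(D-1)p_j$, so $\sum_jp_j\Delta_j\le50r/D$. By Lemma 2 and Wald's identity, a second-phase comparison has regret at most $4D^2\Delta_j+D$. An attempt therefore has regret at most $Cr^2D$, and it succeeds with probability at least $p_*a_*\ge2^{1-r}/r$. Thus $R(n)\le2n/D+Cr^32^rD$, which proves ii). ■

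The automaton in i) has no absorbing states, and starting inside a stack adds at most $D^2$ to (5). Consider a switching environment made of $L$ stationary stretches fixed in advance. There its regret against the currently best action is at most $\epsilon n/2+L(16rD+D^2)$.

## IV. Arbitrary Automata

An automaton with few states cannot reserve many of them for a typical pair of actions. While comparing two good actions, it must therefore often lose track of one and play bad actions before finding it again. It can afford this only order $\epsilon T$ times. We must bound what it can learn from that many runs of a single action.

The main tool is the following lemma. It shows that paths which rarely meet share a single budget of sensitivity, namely (2).

*Lemma 3:* In the setting of Lemma 1 ii), fix $\theta$ and pairs $(w_b,e_b)$, $b=1,\dots,m$, with $K_b=K(w_b,e_b)>0$. Take independent paths, the $b$th started at $w_b$ and conditioned to leave $U$ at $e_b$. Fix positive integers $\omega$ and $M$. Call the family *crowded* if, for some $k$, it contains $k$ paths among which more than $\omega k$ pairs share a state of $U$. Then, for all $t>0$,
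$$\Big|\sum_b(\ln K_b)'\Big|\le\frac{\sum_b\ln(1/K_b)+2\omega M\,B_t(\theta)}{t}+nm\big(2^{-M}+\Pr[\text{crowded}]\big). \tag{6}$$

*Theorem 2:* Every $(\epsilon,T)$-optimal automaton with $s$ states satisfies
$$s\ge\kappa\,\frac{r^2}{\epsilon}\qquad\text{or}\qquad s^2\,T\,\ln^6(rsT)\ge\frac{\kappa}{\epsilon^5}. \tag{7}$$

*Proof:* Put $\lambda=\ln(rsT)$ and $W=12\epsilon T$, so that $6\le W\le T$. Fix actions $i\ne j$ and numbers $\theta_i,\theta_j\in[0,2]$. Consider the environment with
$$d_i=x(\theta_i),\qquad d_j=x(\theta_j),\qquad d_k=0\quad(k\ne i,j). \tag{8}$$
Let $f(\theta_i,\theta_j)$ be the probability that the stopped automaton outputs $i$. Primes denote derivatives in $\theta_i$. We bound $f'$ from above, and then show that it must be large on average.

*1) Dedicated states and runs.* Call a state $u$ *dedicated* to $\{i,j\}$ if, with probability greater than $1/2$, the first two distinct actions played by the unstopped automaton from $u$ are $i$ and $j$, in either order. Let $A$ be the number of dedicated states.

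Regard the stopped automaton as a Markov chain $X_n$ on the pairs (state, chosen action), with the outputs as absorbing states. Put $U=\Phi\times\{i\}$. Only the rows in $U$ depend on $\theta_i$. They have the form required by Lemma 1 ii), with $|U|=s$, and they do not depend on $j$ or $\theta_j$.

In each maximal stay of the chain in $U$, consider the first nondedicated state, if there is one. The part of the path from that state to the exit from $U$ is a *run*. Let $\nu_w$ be the expected number of runs starting at $w$. We claim that
$$\sum_w\nu_w\le W. \tag{9}$$

To see this, begin a *probe* whenever the automaton is about to choose an action in a nondedicated state and no probe is in progress. The probe lasts until two distinct actions have been played or the automaton stops. With conditional probability at least $1/2$, it contains the stop or a play outside $\{i,j\}$. By (1), the expected number of such plays is at most $4\epsilon T$. So the expected number of probes is at most $8\epsilon T+2\le W$.

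Every run starts during a probe. The plays of $i$ within a probe are consecutive, so at most one run starts in each probe. This proves (9).

*2) Decomposition of the derivative.* Let $h(w)$ be the probability of output $i$ from $w$. Then $h(X_n)$ is a martingale with values in $[0,1]$. Let $N_w$ be the expected number of visits to $w$, and let $P$ be the transition matrix. Differentiating $h=Ph$ gives
$$f'=\sum_{w\in U}N_w\,g_w,\qquad g_w=\sum_vP'(w,v)\,\big(h(v)-h(w)\big).$$

Since $|P'|\le P$ entrywise, $|g_w|\le E_w|h(X_1)-h(w)|$. The process $|h(X_n)-h(w)|$ is a submartingale in $[0,1]$, and each visit to $w$ raises it in expectation by $E_w|h(X_1)-h(w)|$. Hence $N_w|g_w|\le1$.

Visits to $U$ outside runs are visits to dedicated states, so they contribute at most $A$ to $f'$. A run from $w$ contributes $\sum_eK'(w,e)h(e)$ in expectation, as one sees by differentiating the first-step equations for $K$. Since $\sum_eK'(w,e)=0$, we obtain
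$$f'\le A+\sum_{w,e}J(w,e)\,\big|(\ln K(w,e))'\big|, \tag{10}$$
where the sum is over pairs with $K(w,e)>0$, and
$$J(w,e)=\nu_w\,K(w,e)\,|h(e)-h(w)|.$$

Runs occupy disjoint intervals between stopping times. The expected sum of the squared increments of $h$ over the runs is therefore at most $1$. By (9) and the Cauchy–Schwarz inequality,
$$\sum J\le\sqrt W. \tag{11}$$
At most $rs$ exits can be reached from $U$. Separating the terms with $K<e^{-2\lambda}$ gives
$$\sum J\ln(1/K)\le2\lambda\sqrt W+Wrs\cdot2\lambda e^{-2\lambda}\le3\lambda\sqrt W. \tag{12}$$

*3) A sample of runs that rarely meet.* Draw a Poisson family of pairs $(w,e)$ with intensity $J$. For each pair, independently draw a path from $w$ conditioned to leave $U$ at $e$. The *range* $I$ of a path is the interval between the least and greatest values of $h$ on it, including at its exit.

Fix $z\in[0,1]$. A run with $z\in I$ and $|I|\ge y$ makes $h(X_n)$ cross $[z-y/2,z]$ or $[z,z+y/2]$, upward or downward. By Doob's upcrossing inequality, the expected number of such runs is at most $8/y$. Since $|h(e)-h(w)|\le|I|$, the number of sampled paths whose range contains $z$ is Poisson with mean at most
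$$\int_0^1\min\{W,8/y\}\,dy\le1+8\ln W\le9\lambda.$$

Take $\omega=\lceil19\lambda\rceil$. The probability that this number exceeds $\omega$ is at most $\exp(9\lambda(e-1)-\omega)\le e^{-3\lambda}$. The function $h$ takes at most $rs+2\le e^\lambda$ values. So, except with probability $e^{-2\lambda}$, no value of $h$ lies in more than $\omega$ ranges.

If two paths share a state, the left endpoint of one range lies in the other range. Hence any $k$ paths contain at most $\omega k$ such pairs, outside the exceptional event. The family is therefore crowded with probability at most $e^{-2\lambda}$.

Condition on the sampled pairs. Apply Lemma 3, with $M=\lceil2\lambda\rceil$, separately to the pairs with positive and with negative $(\ln K)'$, and take expectations. By (11), the sample size $m$ satisfies $Em\le\sqrt W$ and $Em^2\le2W$. The last term of (6) thus has expectation at most $s\sqrt W\,2^{-M}+s\sqrt{2W}\,e^{-\lambda}\le2$. From (10) and (12),
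$$f'\le A+C\,\frac{\lambda\sqrt W+\lambda^2B_t(\theta_i)}{t}+4. \tag{13}$$

*4) Averaging.* Let $\xi_0,\dots,\xi_r$ be independent and uniform on $[0,1]$, and put $\theta_k=\xi_0+\delta\xi_k$. Independently choose a uniform pair $i<j$, and use the environment (8).

The probability that defines dedication to $\{i,j\}$ depends only on $d_i$ and $d_j$. It can therefore be computed, for all pairs at once, in the single environment with $d_k=x(\theta_k)$ for every $k$. There the events belonging to different pairs are disjoint. So each state is dedicated to at most one pair, and $EA\le s/\binom r2$.

The density of $\theta_i$ is at most $1$, so (2) gives $EB_t(\theta_i)\le st^2$. Taking $t=W^{1/4}(s\lambda)^{-1/2}$ in (13) yields
$$Ef'\le\frac{4s}{r^2}+C\lambda^{3/2}s^{1/2}W^{1/4}. \tag{14}$$

On the other hand, (1) shows that the output differs from the best action with probability at most $20\epsilon/|\theta_i-\theta_j|$. Integrating over $\xi_i$,
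$$Ef'=\frac1\delta\,E\big[f(\xi_0+\delta,\theta_j)-f(\xi_0,\theta_j)\big]\ge\frac1\delta\Big(1-2\int_0^1\min\Big\{1,\frac1{200\xi}\Big\}d\xi\Big)\ge\frac1{2\delta}.$$
One of the two terms in (14) is therefore at least $1/(4\delta)$. This is (7). ■

*Corollary 1:* If
$$\frac{Cr\ell}{\epsilon^2}\le T\le\frac{\kappa}{r^4\epsilon^3\ln^6(r/\epsilon)},$$
then $\kappa r^2/\epsilon\le S(r,\epsilon,T)\le C\ell r^2/\epsilon$. If also $T\ge Cr^32^r/\epsilon^2$, then
$$\kappa\,\frac{r^2}{\epsilon}\le S(r,\epsilon,T)\le C\,\frac{r^2}{\epsilon}.$$
The lower bound on $S$ needs only the upper bound on $T$.

*Proof:* If $s\le r^2/\epsilon$ and $T\le\epsilon^{-3}$, then $\ln(rsT)\le C\ln(r/\epsilon)$. The upper bound on $T$, with a small enough constant, then excludes the second alternative in (7). The upper bounds on $S$ come from Theorem 1. In the last case the hypotheses force $\epsilon\le1/r$. ■

## V. Symmetric Automata

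### A. A Bank of Stars

The following symmetric automaton is a version of the aspiration-level protocol of [8]. Fix an integer $m\ge2$, take $D=1+\lceil38\ell/\epsilon\rceil$, and put
$$p=\frac{e^{-3D/m}}{rD},\qquad\gamma=\frac{\epsilon p}4.$$
There are $r$ final states, and states $(k,i,z)$ with level $1\le k\le m$, action $i$ and position $0<z<D$. The automaton starts at $(m,i,1)$ with $i$ uniform.

1) In $(k,i,z)$, play $i$. Increase $z$ with probability $1-k/(2m)$ after a reward, and with probability $(1-k/m)/2$ after a penalty. Otherwise decrease $z$. The drift is $d_i-k/m$.
2) On reaching $0$, start a new test at position $1$ with a uniformly random action. With probability $\gamma$, also replace $k$ by $\max\{k-1,1\}$.
3) On reaching $D$, play $i$ forever.

Let $k^*$ be the least level with $k^*/m\ge\max_id_i$. By Lemma 2, a test at level $k^*$ or below succeeds with probability at least $p$. So the automaton goes below $k^*$ with probability at most $\gamma/p=\epsilon/4$.

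Given success at a level $k\ge k^*$, (4) shows that action $i$ is chosen with probability at most $e^{-\Delta_i(D-1)}$. With $\eta=\ell/(D-1)$, the expected gap is then at most $\eta+r\eta e^{-\ell}\le\epsilon/4$. Each level uses at most $1/\gamma$ tests on average, each of mean duration at most $2D$. Hence $R(n)\le\epsilon n/2+2Dm/\gamma$, and
$$S_{\rm sym}(r,\epsilon,T)\le rmD\qquad\text{for}\quad T\ge16\,rmD^2e^{3D/m}/\epsilon^2. \tag{15}$$
With $m=2$, this shows that $O(r\ell/\epsilon)$ states suffice when time is unrestricted.

### B. The Tradeoff Between States and Time

*Theorem 3:* For $T\ge2$, let
$$\Psi=\frac r\epsilon\,\max\Big\{1,\ \min\Big\{r,\ \frac1{\epsilon\ln T}\Big\}\Big\}.$$
Then $S_{\rm sym}(r,\epsilon,T)\ge\kappa\Psi$. If $T\ge(r/\epsilon)^C$, then also $S_{\rm sym}(r,\epsilon,T)\le C\ell^2\Psi$.

*Proof:* For the upper bound, use Theorem 1 i) if $\epsilon\ln T\le1/r$. Otherwise use (15) with $m=\max\{2,\lceil6D/\ln T\rceil\}$. Both $e^{3D/m}$ and $16rmD^2/\epsilon^2$ are then at most $\sqrt T$.

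For the lower bound, first take $d_1=1/2\pm16\epsilon$, $d_2=1/2$, and all other reward probabilities zero. By (1), output $1$ has probability at least $7/8$ in one case and at most $1/8$ in the other. Lemma 1 i) gives $s\ge\kappa/\epsilon$. This settles bounded $r$, so we may assume that $r$ exceeds a large absolute constant. Suppose that a symmetric $(\epsilon,T)$-optimal automaton has $s<\kappa\Psi$.

*1) Classification of states.* We use the following consequence of [14, Th. 5.2A]. For large $r$ and $k\le6$, a subgroup of the alternating group $A_r$ of index less than $\binom rk$ lies between the pointwise and setwise stabilizers of some set of fewer than $k$ points.

With $k=2$, every $A_r$-orbit of fewer than $\binom r2$ states is a fixed state or a copy of the action set. Call these states *small* and the others *large*. The small states that are not fixed can be labeled $(i,a)$, with $g(i,a)=(gi,a)$ and $1\le a\le n_1\le s/r$. Those with first coordinate $i$ form *branch $i$*. We treat the start of the process as one more fixed state.

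Let $\Gamma\subset A_r$ be the subgroup fixing the actions $1,2,3$. The number of $\Gamma$-orbits within a large orbit $O$ equals the number of orbits of a state's stabilizer on ordered triples of distinct actions. If $|O|<\binom r6$, the quoted result bounds this number by $6^3$. Otherwise it is at most $r^3$. In both cases it is at most $C|O|/r^2$. So the large states form $n_2\le Cs/r^2$ classes under $\Gamma$.

Put $n=n_1+n_2\le Cs/r$ and $\lambda=\ln(64T)$. If $\kappa$ and $\epsilon$ are small enough, then $s<\kappa\Psi$ makes $(n_2+1)\delta$ smaller than any prescribed absolute constant, and it gives
$$n\delta\le1\qquad\text{or}\qquad n\lambda\delta^2\le1. \tag{16}$$

*2) Environments and episodes.* Let $\mathcal E(y_1,y_2,y_3)$ give reward probabilities $y_1,y_2,y_3$ to the first three actions. The other actions share the reward probability that makes $\sum_kd_k=r/4$. For large $r$ this value lies in $[1/8,0.3]$. Write $\mathcal E_y=\mathcal E(y,y,y)$.

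These environments are $\Gamma$-invariant, so the stopped automaton remains a Markov chain when each $\Gamma$-class is merged into one state. By symmetry, a transition probability within branch $k$ depends only on $d_k$ and $\sum_{l\ne k}d_l$. In our environments it therefore depends on $d_k$ alone.

For $k=1,2,3$, an *episode of $k$* begins when the chain enters branch $k$ and the previous small state was outside that branch. It ends at the next small state outside branch $k$, or at the stop. Let $f(a;\theta)$ be the probability, in $\mathcal E_{x(\theta)}$, that an episode begun at $(k,a)$ ends by stopping with output $k$. It is the same for $k=1,2,3$.

Lemma 1 ii) applies to an episode, with $n$ states. We claim that for some $\theta\in[0,1]$ and all $a$,
$$f(a;\theta+\delta)\le8\big(f(a;\theta)+e^{-\lambda}\big). \tag{17}$$
If $n\delta\le1$, this follows from $|(\ln f)'|\le n$. Otherwise (2) and (16) give $\theta\in[0,1]$ with $B_{\lambda\delta}(\theta)\le\lambda$. Convexity of $\ln f+q$ on $[\theta,\theta+\lambda\delta]$, together with $f\le1$, convexity of $q$ and (3), yields
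$$\ln f(a;\theta+\delta)\le(1-1/\lambda)\ln f(a;\theta)+B_{\lambda\delta}(\theta)/\lambda.$$
Since $f^{1-1/\lambda}\le e\max\{f,e^{-\lambda}\}$, (17) follows.

Put $x=x(\theta)$ and $\tilde x=x(\theta+\delta)$, and work from now on in $\mathcal E=\mathcal E(\tilde x,x,x)$. Corresponding transition probabilities in $\mathcal E$, $\mathcal E_x$ and $\mathcal E_{\tilde x}$ differ by factors at most $e^{C\delta}$. Let $\nu_k(a)$ be the expected number of episodes begun at $(k,a)$ in $\mathcal E$. Let $f_k(a)$ be the probability that such an episode ends with output $k$.

*3) Entering a branch.* From a small state $u$, follow the chain to the next small state or output. This involves $n_2+1$ transient states. By Lemma 1 i), the resulting probabilities in $\mathcal E$ and $\mathcal E_x$ differ by factors at most $2$.

If $u$ is outside branch $1$, choose $l\in\{2,3\}$ so that $u$ is also outside branch $l$. The transposition $(1\ l)$, composed with a suitable transposition of two actions beyond the third, is even, fixes $u$ and preserves $\mathcal E_x$. Hence, in $\mathcal E$, passage from $u$ to $(1,a)$ is at most four times as likely as passage to $(l,a)$. The same holds for the outputs $1$ and $l$. Summing over the visits to such states $u$,
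$$\nu_1(a)\le4\big(\nu_2(a)+\nu_3(a)\big), \tag{18}$$
$$\Pr[\text{output}=1]\le\sum_a\nu_1(a)f_1(a)+4\Pr[\text{output}\ne1]. \tag{19}$$

*4) Within an episode.* The transitions within branch $k$ are identical in $\mathcal E$ and $\mathcal E_{d_k}$. Observe an episode only at its start, at large classes, and at its end. Each observed transition is a sum over paths with at most two steps that are not within branch $k$. Its probabilities in the two environments thus differ by a factor at most $e^{2C\delta}$.

By Lemma 1 i), again with $n_2+1$ states, $f_1(a)\le2f(a;\theta+\delta)$ and $f(a;\theta)\le2f_l(a)$ for $l=2,3$. With (17),
$$f_1(a)\le32\min\{f_2(a),f_3(a)\}+16e^{-\lambda}.$$
Insert this and (18) in (19). Since $\sum_a\nu_1(a)\le T$ and $\sum_a\nu_l(a)f_l(a)\le\Pr[\text{output}=l]$,
$$\Pr[\text{output}=1]\le132\Pr[\text{output}\ne1]+1/4.$$
Every action other than $1$ has gap at least $\delta/10$, so (1) gives $\Pr[\text{output}\ne1]\le1/200$. We obtain $0.995\le0.91$, a contradiction. ■

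In particular, a symmetric $(\epsilon,T)$-optimal automaton with $s<\kappa r^2/\epsilon$ states has
$$T\ge\exp\Big(\frac{\kappa r}{s\epsilon^2}\Big)\ge\exp\Big(\frac1{r\epsilon}\Big).$$
If there are no large states, then $n_2=0$, and for large $r$ the proof gives $n_1\ge\kappa/(\epsilon^2\ln T)$. This applies to STAR, with $n_1=D$, whatever its reward and penalty parameters.

## VI. Conclusions

Fixed-structure automata can match the worst-case convergence time of unrestricted algorithms within a factor $O(\log r)$, which supports the program of [3]. The speed has a definite price. For fixed $r$ and $\epsilon\to0$, it takes order $r^2/\epsilon$ states, whereas accuracy alone takes $O(r\log r/\epsilon)$. Below a small multiple of $r^2/\epsilon$, the convergence time rises from order $\epsilon^{-2}$ to at least $\epsilon^{-3+o(1)}$, and for symmetric automata it becomes exponential in $1/\epsilon$.

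Three questions are not settled here:

1) whether the bound $\epsilon^{-3+o(1)}$ can be raised for automata without symmetry;
2) how many states such automata need for optimal speed when $r$ is comparable to $1/\epsilon$ or larger;
3) whether order $r^2/\epsilon$ states suffice for the optimal tracking rate in switching environments, where our bound has an extra term $D^2$ per switch.

## Appendix

### A. Proof of Lemma 1

A *forest* is a choice of one outgoing transition for each state of $U$, with no cycles. Its weight is the product of the chosen transition probabilities.

We use Wilson's theorem [13] in the following form. Give each state of $U$ an infinite list of independent transitions. Whenever the first entries of the lists form a cycle, discard the entries on that cycle. The procedure ends almost surely. The resulting forest does not depend on the order of the discards, and its probability is proportional to its weight.

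The forest can be revealed by walks. From any state, follow the lists, discarding each cycle as it closes, until the walk leaves $U$ or meets the part already revealed. Every step reads a fresh transition, and the loop-erased path belongs to the final forest. In particular,
$$K(w,e)=\frac{\text{weight of the forests in which }w\text{ leads to }e}{\text{weight of all forests}}.$$
Each weight has $n$ factors, which proves i).

For ii), multiply all weights by $(1+e^\theta)^n$. Each becomes a polynomial in $e^\theta$ of degree at most $n$ with nonnegative coefficients. The logarithm of a nonzero polynomial of this kind is convex in $\theta$, with derivative in $[0,n]$. Let $q$ be the logarithm of the total weight. The statements about $K$ follow, and $\int B_t=t^2\int q''\le nt^2$. ■

### B. Proof of Lemma 2

The cases $\mu=\pm1$ follow by continuity. Put $\rho=(1-\mu)/(1+\mu)$. The gambler's ruin formula is $\psi=1/\sum_{k<D}\rho^k$. It gives monotonicity, $\psi(0)=1/D$, and $\psi\ge1-\rho\ge\mu$ for $\mu\ge0$. If $\mu=-y$ with $0\le y\le1/2$, then $\rho\le e^{3y}$, so $\psi\ge e^{-3Dy}/D$.

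Lowering $\mu$ by $y$ multiplies $\rho$ by at least $e^{2y}$. For $\mu\le0$, the mean of $k$ under the weights $\rho^k$ is at least $(D-1)/2$. Jensen's inequality now gives (4).

The mean duration $\tau$ from position $1$ satisfies $\mu\tau=D\psi-1$, so $\tau\le1/|\mu|$ for $\mu<0$. For $\mu>0$,
$$\psi=1-\rho+\rho^D\psi\le2\mu+1/D.$$
For $\mu<0$,
$$D\psi\ge\rho^{-D}\ge1-2D|\mu|.$$
In both cases $\tau\le2D$, and $\tau=D-1$ when $\mu=0$.

Finally, for $\mu\ge0$ the square of the position grows by at least $1$ per step in expectation. This bounds the mean duration from any position by $D^2$. Reflection handles $\mu<0$. ■

### C. Proof of Lemma 3

Let $g(\theta)$ be the expectation of a fixed $[0,1]$-valued function of $L$ independent forests, and assume $g>0$. As in Appendix A, $\ln g+Lq$ is convex. Compare this function at $\theta\pm t$ with its tangent at $\theta$, and use $g\le1$ and (3). The result is
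$$|(\ln g)'(\theta)|\le\frac{\ln(1/g(\theta))+LB_t(\theta)}{t}. \tag{20}$$

We generate $m$ unconditioned walks, started at $w_1,\dots,w_m$, from $L=2\omega M$ independent forests. There are $M$ stages, each with its own $2\omega$ forests. In each stage, the walks that are still in $U$ move in numerical order. A walk picks one of the forests of the stage uniformly at random. It follows the lists of that forest, as in Appendix A, until it leaves $U$ or meets the revealed part. In the latter case it waits there for the next stage.

Let $v_b$ be the position of walk $b$ after stage $M$. Complete any unfinished walks with fresh randomness. Every step of every walk reads a fresh transition. The complete walks are therefore independent copies of the chain, and are independent of the choices of forests. Moreover, $v_1,\dots,v_m$ are determined by these choices and the $L$ final forests.

Let $\mathcal H$ be the event that walk $b$ leaves $U$ at $e_b$ for every $b$. Set $K(e,e')=\mathbf 1[e=e']$ for $e\notin U$. Then
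$$\prod_bK_\theta(w_b,e_b)=\Pr\nolimits_\theta[\mathcal H]=E_\theta\prod_bK_\theta(v_b,e_b).$$
Call the given parameter value $\theta_0$, and put $g(\theta)=E_\theta\prod_bK_{\theta_0}(v_b,e_b)$. After averaging over the choices of forests, $g$ is of the kind covered by (20), and $g(\theta_0)=\prod_bK_b$. Differentiating the last display at $\theta_0$ gives
$$\sum_b(\ln K_b)'=(\ln g)'(\theta_0)+E\Big[\sum_b(\ln K(v_b,e_b))'\,\Big|\,\mathcal H\Big]. \tag{21}$$
In the last sum, a finished walk contributes $0$. By Lemma 1, an unfinished walk contributes at most $n$ in absolute value.

Given $\mathcal H$, the complete walks have the law stated in the lemma and are still independent of the choices of forests. Fix complete walks that are not crowded. The set of walks entering a stage is then determined by the choices made in earlier stages.

Suppose $k$ walks enter a stage. A walk can remain unfinished only if it shares a state with an earlier one of them that chose the same forest. At most $\omega k$ pairs share a state, and each pair chooses the same forest with probability $1/(2\omega)$. So at most $k/2$ walks remain on average.

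Given $\mathcal H$, the expected number of walks unfinished after $M$ stages is therefore at most $m(2^{-M}+\Pr[\text{crowded}])$. Together with (20) and (21), this proves (6). ■
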